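# Globally Optimal Fair Participation via Sequential Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that wants demographic groups to participate at similar rates must learn their responses by deploying policies. Raab et al. (2024) give a first-order method for this problem, with asymptotic convergence to a fair local optimum. We strengthen this guarantee using only observed participation rates. First, we obtain convergence to the fair *global* optima without gradients, invexity, or a constraint qualification. Next, given an exact penalty and Lipschitz responses, we construct a method whose $t$-th policy has excess loss and fairness violation $O(1/t)$. Its total over $T$ deployments is $O(\sqrt{\log T})$, below the $O(\log T)$ that summing confidence widths provides. Finally, we prove that both rates are optimal, even with derivative feedback. When service to any group can be degraded, we also show that requiring every deployment to be fair raises the optimal total to $\Theta(\log T)$.

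## Introduction

People who are poorly served by a predictive system tend to stop using it. A policy therefore helps to determine its own users, and a firm that wants balanced participation must anticipate a response that it can measure only after deployment.

Raab et al. (2024) treat this task as constrained optimization by **sequential policies**. A policy is a vector $\boldsymbol\ell\in\mathcal A$ of losses for $k$ groups. Group $g$ responds with participation rate $\rho_g=f_g(\ell_g)$, for an unknown decreasing function $f_g$. Given an objective $L$ and a disparity measure $H$, the problem is

$$
\begin{aligned}
\underset{\boldsymbol\ell\in\mathcal A}{\text{minimize}}\quad&\mathcal L(\boldsymbol\ell):=L(\boldsymbol\ell,f(\boldsymbol\ell))\\
\text{subject to}\quad&\mathcal H(\boldsymbol\ell):=H(\boldsymbol\ell,f(\boldsymbol\ell))\le0.
\end{aligned}\tag{1}
$$

Their Theorem 1 states that a constrained gradient method with a small step size converges to a feasible local optimum, provided that $\mathcal H$ is invex and the problem and its subproblems are feasible. It does not bound the quality of that optimum, the speed of convergence, or the unfairness incurred along the way.

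In this paper, we answer all three questions for the participation model. We prove convergence to the **global** optima (Theorem 1), bound the **cumulative** excess loss and violation (Theorem 2), give a method that is **always fair** (Theorem 3), and prove matching lower bounds (Theorem 4). The main contributions are the $\sqrt{\log T}$ rate and the lower bounds.

Our strategy rests on the fact that a deployment reveals one point on each of $k$ univariate curves. For example, if a platform observes how older users respond to 80% accuracy, it has learned their response to every policy offering them that accuracy. This structure is essential to our results, whereas the local theorem of Raab et al. is worded for general $\mathcal L$ and $\mathcal H$. We also count only deployments and allow nonconvex computation between them.

### Related Work

Hashimoto et al. (2018) and Zhang et al. (2019) show that retraining can widen differences in participation. Raab et al. (2024) address this by adding a fairness constraint to performative prediction (Perdomo et al. 2020). Their update resembles the methods of Muehlebach and Jordan (2022) and Allibhoy and Cortés (2024), whose guarantees on nonconvex problems are also local.

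Global guarantees have come from the bandit literature. Jagadeesan, Zrnic, and Mendler-Dünner (2022) use successive elimination for unconstrained performative prediction from samples, with regret polynomial in $T$. Closest to our setting, Xu et al. (2023) optimize known compositions of unknown kernel-smooth functions under constraints. They bound regret and violation by a sum of confidence widths, as is standard for optimistic methods (Russo and Van Roy 2013). For exact observations of univariate Lipschitz functions, that argument gives $O(\log T)$. Our Theorems 1 and 3 adapt optimism, and Theorem 2 goes below this bound.

For a single noise-free objective, Gokcesu and Gokcesu (2021) bound the cumulative regret of the univariate Piyavskii–Shubert method by $O(\log T)$, and that of a variant by a constant under Lipschitz derivatives. Ozaki and Liu (2026) revisit the cumulative regret of this method. Iwazaki (2025) obtains constant regret for sufficiently smooth kernels. These works do not treat several unknown curves coupled by a constraint, though they anticipate the bounded total in Theorem 2(iii).

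The rate $\sqrt{\log T}$ is known for the online *prediction* of a univariate Lipschitz function (Kimber and Long 1995; Long 2000). Our Lemma 3 and the multiscale perturbations in our lower bound adapt those arguments. Optimization raises two further difficulties. An upper bound must control errors at policies that are not being deployed, and a lower bound must allow the learner to choose the order of its queries.

## Setting

At each time $t$, the firm deploys $\boldsymbol\ell^t\in\mathcal A$.

**Assumption 1** (Observed Participation)**.** *The firm knows the compact convex set $\mathcal A\subseteq[-1,0]^k$ and the continuous functions $L,H$ on $\mathcal A\times[0,1]^k$. After deploying $\boldsymbol\ell^t$, it observes $f(\boldsymbol\ell^t)$.*

**Assumption 2** (Monotone Responses)**.** *Each $f_g:[-1,0]\to[0,1]$ is continuous and nonincreasing.*

**Assumption 3** (Feasibility)**.** *Some $\boldsymbol\ell\in\mathcal A$ is fair, meaning that $\mathcal H(\boldsymbol\ell)\le0$.*

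Let $\mathcal L^\star$ be the global optimal value of Problem 1. We measure performance by

$$
c(\boldsymbol\ell):=[\mathcal L(\boldsymbol\ell)-\mathcal L^\star]_++[\mathcal H(\boldsymbol\ell)]_+,\qquad R_T:=\sum_{t=1}^Tc(\boldsymbol\ell^t).\tag{2}
$$

Slack at one time cannot offset a violation at another. The function $c$ is continuous and vanishes exactly on the global optima. Hence $c(\boldsymbol\ell^t)\to0$ implies that the distance from $\boldsymbol\ell^t$ to the set of global optima tends to zero.

| Term | Meaning |
|---|---|
| knot of group $g$ | a loss at which $f_g$ has been observed |
| gap | an open interval between consecutive knots of one group |
| $\omega(r)$ | $\max_g\max_{\lvert v-v'\rvert\le r}\lvert f_g(v)-f_g(v')\rvert$ |
| $C$ | an absolute constant, which may change between uses |

Table 1: Notation

Except in Theorem 3, our methods begin with $2k$ deployments that minimize and maximize each coordinate over $\mathcal A$. We start counting $t$ afterwards, which changes the total cost by a constant independent of $T$. We may assume that no coordinate is constant on $\mathcal A$, since the rate of such a group can be absorbed into $L$ and $H$.

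### Fair Participation

The principal instance in Raab et al. (2024) is

$$
L(\boldsymbol\ell,\boldsymbol\rho)=\langle\boldsymbol\ell,\boldsymbol\rho\rangle,\qquad H(\boldsymbol\ell,\boldsymbol\rho)=\operatorname{Var}(\boldsymbol\rho)-\varepsilon,\tag{3}
$$

where $\operatorname{Var}(\boldsymbol\rho)=\frac1k\sum_g(\rho_g-\bar\rho)^2$ and $\bar\rho$ is the mean rate. Both $\operatorname{Var}$ and $\sqrt{\operatorname{Var}}$ are 1-Lipschitz on $[0,1]^k$ in the supremum norm.

### A Failure Mode of Locality

The Constrained Projected Gradient method (CPG) of Raab et al. uses parameters $\eta,\alpha>0$ and the update

$$
\begin{aligned}
\boldsymbol\ell^{t+1}=\arg\min_{\boldsymbol\ell\in\mathcal A}\quad&\langle\boldsymbol\ell,\nabla\mathcal L(\boldsymbol\ell^t)\rangle+\tfrac1{2\eta}\|\boldsymbol\ell-\boldsymbol\ell^t\|_2^2\\
\text{subject to}\quad&\langle\boldsymbol\ell-\boldsymbol\ell^t,-\nabla\mathcal H(\boldsymbol\ell^t)\rangle\ge\alpha\mathcal H(\boldsymbol\ell^t).
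\end{aligned}\tag{CPG}
$$

In Equation (3), take $k=2$, $f_g(\ell)=-\ell$ and $\varepsilon=1/4$. Let $\mathcal A$ be the triangle with vertices $(0,0)$, $(-1,0)$ and $(0,-1/2)$. Every policy is fair. At $(0,-1/2)$ we have $\nabla\mathcal L=(0,1)$, so this point is fixed by CPG for all $\eta$ and $\alpha$. Its loss is $-1/4$, while $\mathcal L^\star=-1$. Starting there gives $R_T=3T/4$.

## Algorithm and Global Convergence

By monotonicity, the graph of $f_g$ over a gap $(a,b)$ lies in the rectangle $[a,b]\times[f_g(b),f_g(a)]$. Let $\Gamma_g^t$ be the union of these rectangles before deployment $t$. Our first method, "Optimistic Bisection" (OB), computes

$$
\begin{aligned}
(\tilde{\boldsymbol\ell}^t,\tilde{\boldsymbol\rho}^t)\in\arg\min_{\boldsymbol\ell\in\mathcal A,\,\boldsymbol\rho}\quad&L(\boldsymbol\ell,\boldsymbol\rho)\\
\text{subject to}\quad&H(\boldsymbol\ell,\boldsymbol\rho)\le0,\quad(\ell_g,\rho_g)\in\Gamma_g^t\text{ for all }g.
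\end{aligned}\tag{OB}
$$

For each group, it selects a rectangle containing $(\tilde\ell_g^t,\tilde\rho_g^t)$. Let $I_t$ be the longest of the $k$ corresponding gaps, with group $g_t$ and midpoint $m_t$. OB deploys the point of $\{\boldsymbol\ell\in\mathcal A:\ell_{g_t}=m_t\}$ nearest to $\tilde{\boldsymbol\ell}^t$.

**Theorem 1** (Global Convergence)**.** *Under Assumptions 1 to 3, OB satisfies $c(\boldsymbol\ell^t)\to0$.*

*Proof.* For any $r>0$, the midpoints of selected gaps of length at least $r$ in one group are $r/2$-separated. There are finitely many of them, so $|I_t|\to0$.

Every subsequence has a further subsequence on which $g_t=g$ is constant and $\tilde{\boldsymbol\ell}^t\to\bar{\boldsymbol\ell}$. Along it, $m_t\to\bar\ell_g$ and $\tilde{\boldsymbol\rho}^t\to f(\bar{\boldsymbol\ell})$. A global optimum, paired with its true rates, is feasible in (OB). Therefore $\mathcal L(\bar{\boldsymbol\ell})\le\mathcal L^\star$ and $\mathcal H(\bar{\boldsymbol\ell})\le0$.

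The segments from $\bar{\boldsymbol\ell}$ to the two policies extremizing coordinate $g$ contain points $\boldsymbol z^t$ with $z_g^t=m_t$ and $\boldsymbol z^t\to\bar{\boldsymbol\ell}$. Thus $\|\boldsymbol\ell^t-\tilde{\boldsymbol\ell}^t\|\le\|\boldsymbol z^t-\tilde{\boldsymbol\ell}^t\|\to0$, and $c(\boldsymbol\ell^t)\to c(\bar{\boldsymbol\ell})=0$ along this subsequence. □

To obtain the optimal rate, we use an exact penalty (Han and Mangasarian 1979).

**Assumption 4** (Exact Penalty)**.** *The firm knows $\lambda\ge1$ such that $\mathcal L+\lambda[\mathcal H]_+\ge\mathcal L^\star$ on $\mathcal A$. It also knows $M$ such that $\Phi:=L+2\lambda[H]_+$ is $M$-Lipschitz in $\boldsymbol\rho$ for the supremum norm.*

For Equation (3), $M=k+2\lambda$ suffices, and Proposition 1 supplies $\lambda$ in a natural special case. Write $F(\boldsymbol\ell)=\Phi(\boldsymbol\ell,f(\boldsymbol\ell))$ and $\Delta=F-\mathcal L^\star$. Then $\Delta\ge\lambda[\mathcal H]_+$. Considering the two signs of $\mathcal L-\mathcal L^\star$ gives

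$$
\min_{\mathcal A}\Delta=0,\qquad c\le\Delta.\tag{4}
$$

Our second method, "Weighted Bisection" (WB), assigns each gap $I$ a density $\psi(I)$, initially 1, and a weight $\psi(I)|I|$. Suppose that a deployment splits a gap $I$, in any group, into pieces of relative lengths $p$ and $1-p$. Let $\sigma_1,\sigma_2$ be the absolute slopes of the chords of $f_g$ over these pieces. Both pieces receive density $\psi(I)+s$, where

$$
s=p(1-p)\left(\frac{\sigma_1-\sigma_2}{1+\max(\sigma_1,\sigma_2)}\right)^2.\tag{5}
$$

Regions where a curve has been seen to bend are thus refined sooner, in the spirit of adaptive approximation (Birman and Solomyak 1967).

WB proceeds in rounds of at most two deployments. At the start of round $n$, let $\hat f_n$ be the groupwise linear interpolant of the data, and put $\hat F_n(\boldsymbol\ell)=\Phi(\boldsymbol\ell,\hat f_n(\boldsymbol\ell))$. Let $U_n(\boldsymbol\ell)$ be the maximum over $g$ of $f_g(a)-f_g(b)$, where $(a,b)$ is the gap containing $\ell_g$ and a knot contributes zero. Starting from $P_0=\mathcal A$, round $n$ has three steps.

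1. **Eliminate.** Let $P_n$ be the closure of
$$\Big\{\boldsymbol\ell\in P_{n-1}:\hat F_n(\boldsymbol\ell)-MU_n(\boldsymbol\ell)\le\inf_{\mathcal A}(\hat F_n+MU_n)\Big\}.$$
2. **Select.** A gap of group $g$ is *live* if it contains $\ell_g$ for some $\boldsymbol\ell\in P_n$. Choose a live gap $I_n$ of largest weight $r_n$, and let $g_n$ be its group. If no gap is live, set $r_n=0$ and deploy one member of $P_n$ forever.
3. **Deploy.** If some policies in $P_n$ have $\ell_{g_n}$ in the closed middle half of $I_n$, deploy one that minimizes $\hat F_n$ among them. We call this a *central round*. Otherwise, for each side of the midpoint on which some $\boldsymbol\ell\in P_n$ has $\ell_{g_n}\in I_n$, deploy such a policy with $\ell_{g_n}$ closest to the midpoint. We call this a *side round*.

These choices exist because $P_n$ is compact. Apart from $\lambda$ and $M$, the method has no parameters.

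**Theorem 2** (Optimal Rate)**.** *Under Assumptions 1 to 4, WB satisfies the following for all $t,T\ge1$.*

*(i) $c(\boldsymbol\ell^t)\le4M\omega(48k/t)$.*

*(ii) If every $f_g$ is $\Lambda$-Lipschitz, then $c(\boldsymbol\ell^t)\le192kM\Lambda/t$ and*

$$R_T\le CM(1+\Lambda)k^{3/2}\sqrt{1+\log T}.$$

*(iii) If also $|f_g'(v)-f_g'(v')|\le\beta|v-v'|^\gamma$ for all $g,v,v'$ and some $\gamma\in(0,1]$, then $R_T\le CkM(\Lambda+\beta/\gamma)$.*

*Proof Sketch.* The total weight in each group never exceeds 3. This forces $r_n=O(k/n)$ and gives (i). For (ii), we compare the policy of a central round with policies deployed much later in the same gap. Those policies were already eligible, so the difference in $F$ is bounded by interpolation errors. An error at a fixed policy, once corrected, raises the density around that policy and speeds up its later refinement. As a result, the squared errors divided by $r_n$ have a bounded sum on average, and Cauchy–Schwarz gives a total of order $(\sum_nr_n)^{1/2}$. The full proof is in the *Technical Appendix*.

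## Special Case: Pareto-Closed Losses

We now let the firm degrade the service of any group, as in Assumption 8 of Raab et al. (2024). For known $0<\mu\le\Lambda$, let $\mathcal F$ consist of the tuples of functions $[-1,0]\to[0,1]$ that vanish at zero and have all chord slopes in $[-\Lambda,-\mu]$.

**Assumption 5.** *$L$ and $H$ are given by Equation (3) with $\varepsilon>0$, and $f\in\mathcal F$. Moreover, $\boldsymbol\ell\in\mathcal A$ and $\boldsymbol\ell\le\boldsymbol\ell'\le0$ imply $\boldsymbol\ell'\in\mathcal A$.*

**Proposition 1.** *Under Assumptions 1 and 5, let $B=k(1+1/\mu)$. For $\tilde f\in\mathcal F$, $\boldsymbol\ell\in\mathcal A$ and $\theta\in[0,1]$, the policy $\boldsymbol\ell(\theta)=\tilde f^{-1}(\theta\tilde f(\boldsymbol\ell))$ belongs to $\mathcal A$, and*

$$\langle\boldsymbol\ell(\theta),\tilde f(\boldsymbol\ell(\theta))\rangle\le\langle\boldsymbol\ell,\tilde f(\boldsymbol\ell)\rangle+B(1-\theta).$$

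*Consequently, Assumption 4 holds with $\lambda=\max(1,B/\varepsilon)$.*

*Proof.* We have $\ell_g\le\ell_g(\theta)\le0$ and $\ell_g(\theta)-\ell_g\le(1-\theta)/\mu$. Each rate changes by at most $1-\theta$, which gives the inequality. If $\boldsymbol\ell$ has true variance $V>\varepsilon$, take $\tilde f=f$ and $\theta=\sqrt{\varepsilon/V}$. Then $\boldsymbol\ell(\theta)$ is fair and $1-\theta\le1-\theta^2\le\mathcal H(\boldsymbol\ell)/\varepsilon$. □

Smooth instances of this case also satisfy the hypotheses of Raab et al. A critical point of $\mathcal H$ has equal rates, so $\mathcal H$ is invex. The step with coordinates $(\mu/\Lambda)\rho_g/|f_g'(\ell_g)|$ stays in $\mathcal A$, and its inner product with $-\nabla\mathcal H$ is $2(\mu/\Lambda)\operatorname{Var}(\boldsymbol\rho)$. Thus (CPG) is always feasible when $\alpha\le2\mu/\Lambda$.

Here unfair deployments can be avoided entirely. We shrink an optimistic policy until it is certified fair, an idea used for safe linear bandits by Hutchinson, Turan, and Alizadeh (2024).

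"Scaled Optimism" (SO) starts with zero as the only knot of each group. Let $d_t(\boldsymbol\ell)$ be the maximum over $g$ of the distance from $\ell_g$ to the current knots of group $g$. At time $t$, SO minimizes $\langle\boldsymbol\ell,\tilde f(\boldsymbol\ell)\rangle$ subject to $\operatorname{Var}(\tilde f(\boldsymbol\ell))\le\varepsilon$, over $\boldsymbol\ell\in\mathcal A$ and all $\tilde f\in\mathcal F$ that agree with the data. It then deploys $\boldsymbol\ell(\theta)$, where

$$
\theta\sqrt\varepsilon+\Lambda d_t(\boldsymbol\ell(\theta))=\sqrt\varepsilon.\tag{SO}
$$

The minimum exists by the Arzelà–Ascoli theorem. A solution $\theta\in[0,1]$ exists by continuity, since $\boldsymbol\ell(0)=0$.

**Theorem 3** (Fairness at Every Step)**.** *Under Assumptions 1 and 5, every policy deployed by SO is fair, $c(\boldsymbol\ell^t)\to0$, and*

$$R_T\le k\Lambda(k+B/\sqrt\varepsilon)(1+\log T).$$

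*Proof.* The difference $f_g-\tilde f_g$ is $\Lambda$-Lipschitz and vanishes at the knots. Hence (SO) gives $\sqrt{\operatorname{Var}(f(\boldsymbol\ell^t))}\le\sqrt\varepsilon$. The optimistic value is at most $\mathcal L^\star$, so Proposition 1 gives

$$c(\boldsymbol\ell^t)\le\Lambda(k+B/\sqrt\varepsilon)\,d_t(\boldsymbol\ell^t).$$

For any $r>0$, each group can receive at most $1/r$ knots at distance at least $r$ from all its earlier knots. The $j$-th largest value of $d_t(\boldsymbol\ell^t)$ is therefore at most $k/j$. Both remaining claims follow. □

The Lipschitz rates in Theorems 2 and 3 cannot be improved in their dependence on time.

**Theorem 4** (Lower Bounds)**.** *Fix $k=15$, $\varepsilon=7/288$, $\mu=1/10$ and $\Lambda=5$. There are a constant $c_0>0$ and a polytope $\mathcal A$ satisfying Assumption 5 with the following property. Consider any $T\ge256$ and any possibly randomized method, which may also observe all derivatives of each $f_g$ at the deployed loss. With suprema over smooth $f\in\mathcal F$:*

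*(i) $\sup_f\mathbb E\,c(\boldsymbol\ell^T)\ge c_0/T$.*

*(ii) $\sup_f\mathbb E R_T\ge c_0\sqrt{\log T}$.*

*(iii) If, for every such $f$, the method almost surely deploys only fair policies, then $\sup_f\mathbb E R_T\ge c_0\log T$.*

*Proof Sketch.* We place the good policies over the four-corner Cantor set, which has two projections that fill intervals (see Mattila 2015). An improvement could be hidden anywhere in one projection, so the firm must visit most cells at each of $J\asymp\log T$ scales. Every first visit is either far from the Cantor set or well inside an unexplored interval of one projection. Random perturbations of relative size $J^{-1/2}$ then cost $\Omega(J^{-1/2})$ per scale. A method that is always fair must guard against perturbations of constant relative size, which costs $\Omega(1)$ per scale. The full proof is in the *Technical Appendix*.

## Conclusion

Observed participation rates suffice to approach the globally optimal fair policies. Under Assumption 5, the worst-case cumulative cost of doing so is $\Theta(\sqrt{\log T})$, and it becomes $\Theta(\log T)$ if no unfair deployment is permitted. We have not determined the optimal dependence on the number of groups.

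## Ethical Statement

Our model assumes that rates are observed exactly and that each group responds immediately to its own loss alone. Sampling error, inertia, and influence between groups fall outside the guarantees. The subproblems are nonconvex and may be expensive when there are many groups.

OB and WB can deploy unfair policies, particularly at the start. SO avoids this only if its slope bounds are correct, and it does so by degrading service. Equal participation obtained in this way need not benefit every group.

## References

Allibhoy, A.; and Cortés, J. 2024. Control-Barrier-Function-Based Design of Gradient Flows for Constrained Nonlinear Programming. *IEEE Transactions on Automatic Control*, 69(6).

Birman, M. S.; and Solomyak, M. Z. 1967. Piecewise-Polynomial Approximations of Functions of the Classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73.

Gokcesu, K.; and Gokcesu, H. 2021. Cumulative Regret Analysis of the Piyavskii–Shubert Algorithm and Its Variants for Global Optimization. arXiv:2108.10859.

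Han, S.-P.; and Mangasarian, O. L. 1979. Exact Penalty Functions in Nonlinear Programming. *Mathematical Programming*, 17.

Hashimoto, T.; Srivastava, M.; Namkoong, H.; and Liang, P. 2018. Fairness Without Demographics in Repeated Loss Minimization. In *ICML*.

Hutchinson, S.; Turan, B.; and Alizadeh, M. 2024. Directional Optimism for Safe Linear Bandits. In *AISTATS*.

Iwazaki, S. 2025. Gaussian Process Upper Confidence Bound Achieves Nearly Optimal Regret in Noise-Free Gaussian Process Bandits. In *NeurIPS*.

Jagadeesan, M.; Zrnic, T.; and Mendler-Dünner, C. 2022. Regret Minimization with Performative Feedback. In *ICML*.

Kimber, D.; and Long, P. M. 1995. On-line Learning of Smooth Functions of a Single Variable. *Theoretical Computer Science*, 148.

Long, P. M. 2000. Improved Bounds about On-line Learning of Smooth Functions of a Single Variable. *Theoretical Computer Science*, 241.

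Mattila, P. 2015. *Fourier Analysis and Hausdorff Dimension*. Cambridge University Press.

Muehlebach, M.; and Jordan, M. I. 2022. On Constraints in First-Order Optimization: A View from Non-Smooth Dynamical Systems. *Journal of Machine Learning Research*, 23.

Ozaki, Y.; and Liu, C. 2026. Cumulative Regret Analysis of the Piyavskii–Shubert Algorithm in Lipschitz Bandits. arXiv:2611.40477.

Perdomo, J. C.; Zrnic, T.; Mendler-Dünner, C.; and Hardt, M. 2020. Performative Prediction. In *ICML*.

Raab, R.; Boczar, R.; Fazel, M.; and Liu, Y. 2024. Fair Participation via Sequential Policies. In *AAAI*.

Russo, D.; and Van Roy, B. 2013. Eluder Dimension and the Sample Complexity of Optimistic Exploration. In *NeurIPS*.

Xu, W.; Jiang, Y.; Svetozarevic, B.; and Jones, C. N. 2023. Bayesian Optimization of Expensive Nested Grey-Box Functions. arXiv:2306.05150.

Zhang, X.; Khalili, M. M.; Tekin, C.; and Liu, M. 2019. Group Retention when Using Machine Learning in Sequential Decision Making. In *NeurIPS*.

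## Technical Appendix

### Proof of Theorem 2

Write $e_n(\boldsymbol\ell)=\|f(\boldsymbol\ell)-\hat f_n(\boldsymbol\ell)\|_\infty$. Monotonicity gives $|F-\hat F_n|\le Me_n\le MU_n$.

Let $\psi_{n,g}(v)$ be 1 plus the sum of the increments (5) over all splits, before round $n$, of gaps of group $g$ that contain $v$. On each current gap, this equals the density. It increases with $n$ to a limit $\psi_{\infty,g}$. Integrals below are over the range of $\ell_g$ on $\mathcal A$.

**Lemma 1** (Elimination)**.** *$P_n$ contains every minimizer of $F$, and $\Delta\le4M\omega(r_n)$ on $P_n$.*

*Proof.* A minimizer $\boldsymbol\ell^\star$ passes every elimination test. Live gaps have length at most $r_n$, so $U_n\le\omega(r_n)$ on $P_n$. Any $\boldsymbol\ell\in P_{n-1}$ that passes test $n$ satisfies

$$\Delta(\boldsymbol\ell)\le2MU_n(\boldsymbol\ell)+2MU_n(\boldsymbol\ell^\star)\le4M\omega(r_n).$$

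The bound extends to the closure because $\Delta$ is continuous. □

Once $r_n=0$, there is no further cost. We therefore consider only rounds with $r_n>0$.

**Lemma 2** (Weights)**.**

*(a) A piece of relative length $p$ has at most $p(2-p)$ times the weight of its parent.*

*(b) In each group, $\sum_{\mathrm{splits}}s|I|\le2$ and $\int\psi_{\infty,g}\le3$.*

*(c) The sequence $r_n$ is nonincreasing, and $r_n\le\min(1,24k/n)$.*

*Proof.* Since $\psi\ge1$ and $s\le1-p$, the ratio of weights is at most $p(1+s)\le p(2-p)$. This is (a).

For (b), let $\sigma_I$ be the absolute chord slope on $I$, and consider $\sum_I|I|\log(1+\sigma_I)$ over the gaps of one group. This sum is nonnegative and initially at most 1. At a split, $\sigma_I=p\sigma_1+(1-p)\sigma_2$. Between $\sigma_1$ and $\sigma_2$, the second derivative of $\log(1+\sigma)$ is at most $-(1+\max(\sigma_1,\sigma_2))^{-2}$. The sum therefore falls by at least $s|I|/2$. The total weight starts at no more than 1 and rises by $s|I|$, which proves (b).

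Every live gap lies in a gap that was live in the previous round. So (a) shows that $r_n$ is nonincreasing and at most 1.

Fix $N$ and a group $g$. The gaps $I_n$ with $n\le N$ and $g_n=g$ are distinct and form a forest under inclusion. A node with at most one child contains an interval of a quarter of its length that meets none of its descendants:

- After a central round, one of the two pieces contains no child, and each piece has relative length at least $1/4$.
- After a side round, the gap containing the middle half contains no coordinate $\ell_g$ of $P_n$. No part of it is ever live again.

These intervals are pairwise disjoint, and $\psi_{\infty,g}$ integrates to at least $r_N/4$ on each. By (b), there are at most $12/r_N$ such nodes. Nodes with two or more children are no more numerous than leaves. Summing over groups gives $N\le24k/r_N$. □

Deployment $t$ occurs in a round $n\ge t/2$. Lemmas 1 and 2, with Equation (4), therefore prove part (i).

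From now on, suppose that each $f_g$ is $\Lambda$-Lipschitz, and put $\bar\Lambda=1+\Lambda$. When a gap $I=(a,b)$ is split at $x$, the previous interpolation error at $x$ is $e=p(1-p)|I||\sigma_1-\sigma_2|$. Hence

$$
e^2\le\bar\Lambda^2s(x-a)(b-x).\tag{6}
$$

**Lemma 3** (Errors at Deployed Policies)**.** *Let $E_n$ be the value of $e_n$ at the policy deployed in a central round $n$, and let $E_n=0$ in a side round. Then $\sum_nE_n^2/r_n\le k\bar\Lambda^2/2$.*

*Proof.* Each coordinate of the deployed policy is a knot or splits a live gap $I$. In the second case, (6) bounds its squared error by $\bar\Lambda^2s|I|r_n/4$. Sum over groups and apply Lemma 2(b). □

**Lemma 4** (Errors at a Fixed Policy)**.** *Suppose that $n_1<\dots<n_m$ satisfy $r_{n_{i+1}}\le\frac{15}{16}r_{n_i}$, and let $\boldsymbol y\in P_{n_m}$. Then*

$$\sum_{i=1}^m\frac{e_{n_i}(\boldsymbol y)^2}{r_{n_i}^2}\le768k\bar\Lambda^2.$$

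*Proof.* Fix $g$, and write $v=y_g$ and $\psi_i=\psi_{n_i,g}(v)$. Let $Q=(v-a)(b-v)$ while $v$ lies in the gap $(a,b)$, and let $Q=0$ once $v$ is a knot.

A split of this gap at $x\ge v$ changes the interpolant at $v$ by $e(v-a)/(x-a)$ in absolute value. By (6), the square of this change is at most

$$\bar\Lambda^2s(v-a)(b-x)=\bar\Lambda^2s\,(Q_{\rm before}-Q_{\rm after}).$$

The case $x<v$ is symmetric.

Suppose that $v$ lies in a gap $I$ at the start of round $n_i$. By Cauchy–Schwarz, the interpolant at $v$ changes by at most $\bar\Lambda|I|\sqrt{\psi_{i+1}-\psi_i}$ from then until round $n_{i+1}$. It also changes by at most $\Lambda|I|$, by monotonicity. Since $\boldsymbol y\in P_{n_i}$, the gap is live, and so $|I|\le r_{n_i}/\psi_i$. Thus, for $i<m$,

$$
|\hat f_{n_{i+1},g}(v)-\hat f_{n_i,g}(v)|\le\bar\Lambda r_{n_i}z_i,\qquad z_i:=\frac{\min(1,\sqrt{\psi_{i+1}-\psi_i})}{\psi_i}.
$$

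This bound is trivial if $v$ is already a knot. The error at round $n_m$ is at most $\bar\Lambda r_{n_m}z_m$, where $z_m:=1$.

Because $\psi_i\ge1$, we have $z_i^2\le2(1/\psi_i-1/\psi_{i+1})$ for $i<m$. Hence $\sum_iz_i^2\le3$. Adding the successive changes gives

$$\frac{|f_g(v)-\hat f_{n_i,g}(v)|}{r_{n_i}}\le\bar\Lambda\sum_{j\ge i}(15/16)^{j-i}z_j.$$

By Young's convolution inequality, the squares of the left side sum to at most $16^2\cdot3\bar\Lambda^2$. Summing over $g$ completes the proof. □

*Proof of (ii) and (iii).* The first $T$ deployments occur within the first $T$ rounds. Let $D_n$ be the sum of $\Delta$ over the deployments of round $n$. Then $R_T\le\sum_{n\le T}D_n$, and Lemma 1 gives $D_n\le8M\Lambda r_n$. Let $K_n$ be the interval concentric with $I_n$ of length $|I_n|/4$.

**Choosing a comparison policy.** Fix a group $g$ and a point $u$. List the rounds $n\le T$ with $g_n=g$ and $u\in K_n$ as $n_1<\dots<n_m$. All but possibly the last are central, since a side round permanently removes the middle half. By Lemma 2(a),

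$$
|I_{n_{i+1}}|\le\tfrac34|I_{n_i}|,\qquad r_{n_{i+1}}\le\tfrac{15}{16}r_{n_i},\qquad\frac{r_{n_i}}{|I_{n_i}|}\le\psi_{\infty,g}(u).\tag{7}
$$

Let $\boldsymbol y$ be the first policy deployed in round $n_m$. For $i\le m-8$,

$$|y_g-u|\le|I_{n_m}|\le(3/4)^8|I_{n_i}|\le|I_{n_i}|/8.$$

So $y_g$ lies in the middle half of $I_{n_i}$. Since also $\boldsymbol y\in P_{n_i}$, this policy was eligible in round $n_i$. The deployed policy minimized $\hat F_{n_i}$, and therefore

$$D_{n_i}\le ME_{n_i}+\Delta(\boldsymbol y)+Me_{n_i}(\boldsymbol y).$$

Define

$$
\big(X_{n_i}(u),Y_{n_i}(u)\big)=\begin{cases}\big(4M\Lambda r_{n_m},\ e_{n_i}(\boldsymbol y)\big),&i\le m-8,\\ \big(8M\Lambda r_{n_i},\ 0\big),&i>m-8.\end{cases}
$$

These are step functions of $u$. For every $n\le T$ and $u\in K_n$,

$$
D_n\le ME_n+X_n(u)+MY_n(u).\tag{8}
$$

**Averaging.** Let a bar denote the average over $u\in K_n$. By (7), $\sum_i|I_{n_m}|/|I_{n_i}|\le4$, and so

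$$\sum_i\frac{X_{n_i}(u)}{|I_{n_i}|}\le(16+64)M\Lambda\,\psi_{\infty,g}(u).$$

By (7) and Lemma 4,

$$\sum_i\frac{Y_{n_i}(u)^2}{r_{n_i}|I_{n_i}|}\le768k\bar\Lambda^2\,\psi_{\infty,g}(u).$$

Integrate both bounds over $u$ and sum over $g$. Lemma 2(b) and Jensen's inequality yield

$$
\sum_n\bar X_n\le CkM\Lambda,\qquad\sum_n\frac{\bar Y_n^2}{r_n}\le Ck^2\bar\Lambda^2.\tag{9}
$$

Now average (8), and apply Lemma 3, Equation (9) and Cauchy–Schwarz:

$$R_T\le CkM\Lambda+CMk\bar\Lambda\Big(\sum_{n\le T}r_n\Big)^{1/2}.$$

Since $\sum_{n\le T}r_n\le24k(1+\log T)$, this proves (ii).

Under the hypothesis of (iii), the interpolation error on a gap $I$ is at most $\beta|I|^{1+\gamma}$. Hence $E_n,Y_n\le\beta r_n^{1+\gamma}$. Lemma 2(c) gives $\sum_nr_n^{1+\gamma}\le48k/\gamma$. Equation (8) and the first bound in (9) now prove (iii). □

### Proof of Theorem 4

**Step 1: Cells.** Let

$$K=\Big\{\sum_{i\ge1}u_i4^{-i}:u_i\in\{-1,1\}\Big\}.$$

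For a pair $(u,v)$, write $x=u+2v$ and $y=u-2v$. A *word* $w$ of level $j$ specifies the first $2j$ digit pairs of a point of $K^2$. There are $16^j$ such words. Put $h_w=16^{-j}$, and let $x_w,y_w$ be the corresponding partial sums of $x,y$.

Each of the maps $(u_i,v_i)\mapsto u_i\pm2v_i$ is a bijection onto $\{\pm1,\pm3\}$. Thus $x$ takes every value in $[-1,1]$ on $K^2$. At each level, the *cells* $[x_w-h_w,x_w+h_w]$ tile $[-1,1]$, as do the cells centered at the points $y_w$.

One of $|u_i+2v_i|$ and $|u_i-2v_i|$ always equals 1. Applying this to digit $2j+1$ shows that a point of $K^2$ with prefix $w$ satisfies

$$
\min(|x-x_w|,|y-y_w|)\le h_w/2.\tag{10}
$$

The *core* of a cell is the concentric open interval of radius $3h_w/4$. Its endpoints lie on the next level's grid. Consequently, if a core contains the center of a finer cell, it contains that cell's interior.

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals 1 on $[-5/8,5/8]$ and has compact support in $(-3/4,3/4)$. Put $\varphi_w^x(s)=h_w\varphi((s-x_w)/h_w)$, and define $\varphi_w^y$ likewise.

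We use levels $1,\dots,J$, with $J$ chosen below. Fix a smooth, nonnegative, 1-Lipschitz function $D_0$ that vanishes on $K$ and satisfies $D_0\ge\operatorname{dist}(\cdot,K)-16^{-J}/64$. It can be obtained by mollifying $[\operatorname{dist}(\cdot,K)-r]_+$ at radius $r=16^{-J}/128$.

An instance is specified by smooth functions $a,b,\nu$ supported in $(-1,1)$, with $\nu\ge0$. Their absolute values are at most $1/15$, and their derivatives are bounded by $C_1:=1+\|\varphi'\|_\infty+\|\varphi''\|_\infty$. For $|u|,|v|\le1/3$ and $|z|\le1$, define

$$D=D_0(u)+D_0(v),\qquad G=z+a(x)+b(y).$$

**Step 2: Realization as a participation problem.** Set

$$\boldsymbol\ell^\circ=-\tfrac18(4,5,4),\quad\boldsymbol\rho^\circ=\tfrac18(1,2,4),\quad\boldsymbol m=(-1,1,-1),\quad\boldsymbol\zeta=(2,-3,1).$$

The vector $\boldsymbol\zeta$ is orthogonal to $\boldsymbol1$ and $\boldsymbol\rho^\circ$, and $\langle\boldsymbol\ell^\circ,\boldsymbol\zeta\rangle=3/8=-\langle\boldsymbol m,\boldsymbol\rho^\circ\rangle$. In particular, $\boldsymbol1,\boldsymbol\rho^\circ,\boldsymbol\ell^\circ$ are linearly independent. By the implicit function theorem, the equations

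$$
\langle\boldsymbol1,\boldsymbol\rho\rangle=\langle\boldsymbol1,\boldsymbol\rho^\circ\rangle,\quad\|\boldsymbol\rho\|_2^2=\|\boldsymbol\rho^\circ\|_2^2+Q,\quad\langle\boldsymbol\ell^\circ+\tau\boldsymbol m,\boldsymbol\rho\rangle=\langle\boldsymbol\ell^\circ,\boldsymbol\rho^\circ\rangle+P
$$

have a smooth local solution $\boldsymbol\rho(\tau,Q,P)$, with $\boldsymbol\rho(0)=\boldsymbol\rho^\circ$ and $\partial_\tau\boldsymbol\rho(0)=\boldsymbol\zeta$.

Given functions $p,q$ and a small $\kappa>0$, define a block of three groups by

$$f_i(\ell_i^\circ+\kappa sm_i)=\rho_i\big(\kappa s,\kappa^2q(s),\kappa^3p(s)\big),\qquad|s|\le2.$$

We use five blocks:

| Argument $s$ | $u$ | $v$ | $x$ | $y$ | $z$ |
|---|---|---|---|---|---|
| $p$ | $D_0$ | $D_0$ | $-a-\nu$ | $-b$ | $-s$ |
| $q$ | $0$ | $0$ | $a$ | $b$ | $s$ |

These functions and their first derivatives are bounded by an absolute constant. The slopes in each block are therefore $(-2,-3,-1)+O(\kappa)$, and the rates are $\boldsymbol\rho^\circ+O(\kappa)$.

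Fix a sufficiently small absolute constant $\kappa\le1/1500$. These rates are then at least $1/10$, and the curves extend smoothly to a member of $\mathcal F$. Since $a,b,\nu$ vanish for $|s|\ge1$, we choose the extensions independently of them.

The *nominal policy* for $(u,v,z)$ assigns the losses $\boldsymbol\ell^\circ+\kappa s\boldsymbol m$ to each block, with $s$ as in the table. Let $\mathcal A$ consist of the vectors $\boldsymbol\ell\le0$ that are coordinatewise at least some nominal policy. This is a fixed Pareto-closed polytope.

For each $\boldsymbol\ell\in\mathcal A$, take the lexicographically first such $(u,v,z)$. Write the $\|\cdot\|_1$-distance from $\boldsymbol\ell$ to its nominal policy as $20\kappa^3d$. Normalize

$$\tilde{\mathcal L}=\frac{\mathcal L-5\langle\boldsymbol\ell^\circ,\boldsymbol\rho^\circ\rangle}{\kappa^3},\qquad\tilde{\mathcal H}=\frac{15\mathcal H}{\kappa^2}.$$

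Because $\operatorname{Var}(\boldsymbol\rho^\circ)=7/288$, nominal policies have $\tilde{\mathcal L}=D-G-\nu(x)$ and $\tilde{\mathcal H}=G$. Raising one loss by $r$ from its nominal value raises $\ell_gf_g(\ell_g)$ by at least $r/10$ and changes the variance by at most $5r$. Hence, throughout $\mathcal A$,

$$
\tilde{\mathcal L}\ge D-G-\nu(x)+2d,\qquad\tilde{\mathcal H}\ge G-d.\tag{11}
$$

Adding these inequalities shows that fair policies have $\tilde{\mathcal L}\ge-\max\nu$. Equality is attained by a nominal policy with $(u,v)\in K^2$ and $G=0$. Thus $c\ge\kappa^3\tilde c$, where $\tilde c=[\tilde{\mathcal L}+\max\nu]_++[\tilde{\mathcal H}]_+$. From (11),

$$
\tilde c\ge D+d+\max\nu-\nu(x),\qquad\tilde c\ge|G|/2.\tag{12}
$$

The second bound follows from $\tilde c\ge-G$, $\tilde c\ge G-d$ and $\tilde c\ge d$.

**Step 3: Opening a word.** The *$x$-probes* of a policy are its nominal $x$ and the three numbers $(\ell_i-\ell_i^\circ)/(\kappa m_i)$ from its $x$-block. All lie within $d$ of $x$. Define the $y$-probes likewise. The feedback depends on $a,b,\nu$ only through their values and derivatives at the probes.

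A word is *opened* at the first deployment having an $x$-probe in its $x$-core or a $y$-probe in its $y$-core. A deployment opens at most eight words per level. Among the words that it opens at levels $j$ and finer, the sum of $h_w$ is therefore at most $9\cdot16^{-j}$.

When $w$ is opened, at least one of the following holds:

- **(Far)** $D+d\ge h_w/32$.
- **(Near)** $\varphi_w^x(x)=h_w$ or $\varphi_w^y(y)=h_w$.

Indeed, (Far) holds if $\operatorname{dist}(u,K)+\operatorname{dist}(v,K)+d\ge h_w/16$. Otherwise, every probe is within $h_w/8$ of the corresponding projection of a nearest point of $K^2$. One probe lies in a core of $w$, so this projection is interior to a cell of $w$, and the point has prefix $w$. Equation (10) now places $x$ or $y$ within $5h_w/8$ of its cell's center, which gives (Near).

**Step 4: Most words must be opened.** Compare an instance $(a,b,0)$ with $(a,b,\varphi_w^x)$, using the same internal randomness. The two runs agree until $w$ is opened. Until then, (12) shows that each deployment in the second run has $\tilde c\ge h_w$.

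For (i), take $a=b=0$ and the least $J$ with $16^J\ge16T$. Some word of level $J$ remains unopened through time $T$ with probability at least $1/2$. On the corresponding instance, $\mathbb E\,c(\boldsymbol\ell^T)\ge\kappa^3/(512T)$.

For (ii) and (iii), take $J=\lfloor\log_{16}\sqrt T\rfloor\ge1$. We may assume that $\sup_f\mathbb ER_T\le\kappa^3\sqrt T/4$, since otherwise both claims hold. As $Th_w\ge\sqrt T$, the comparison shows that, on every instance with $\nu=0$ and for every word $w$,

$$
\Pr(w\text{ is opened by time }T)\ge3/4.\tag{13}
$$

**Step 5: Proof of (iii).** Run the method with $a=b=\nu=0$. Through the deployment that opens $w$, it chooses the same policies as on the instance $(\varphi_w^x,\varphi_w^y,0)$. That deployment must therefore also be fair for the latter instance.

In case (Near), fairness and (11) force $z+h_w-d\le0$. On the zero instance, it follows that $\tilde c\ge-z+2d\ge h_w$. In case (Far), $\tilde c\ge h_w/32$. Applying this to a coarsest word opened at each time, and using (13), gives

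$$\mathbb ER_T\ge\frac{\kappa^3}{32\cdot9}\cdot\frac34\sum_wh_w=\frac{\kappa^3J}{384}.$$

**Step 6: Random curves for (ii).** Take $\nu=0$ and $\delta=1/(\|\varphi'\|_\infty\sqrt{8J})$. Since $\|\varphi'\|_\infty\ge8$, we have $\delta\le1/16$. Give each $x$-cell and each $y$-cell an independent uniform sign. Define $a$ level by level:

$$a=\delta\sum_w\xi_w^x\chi_w^x\varphi_w^x,\qquad\chi_w^x=\mathbf1\{|a_{<j}'(x_w)|\le1\}.$$

Here $\xi_w^x$ is the sign, $j$ is the level of $w$, and $a_{<j}$ is the sum over coarser levels. Define $b$ in the same way from the $y$-cells.

Clearly $|a|\le1/15$. At a given point, consider the finest cell whose interior contains it and whose indicator $\chi_w^x$ is 1. On this cell, $a_{<j}'$ differs from its central value by at most

$$\delta\|\varphi''\|_\infty\sum_{i<j}16^{i-j}\le\|\varphi''\|_\infty.$$

The cell's own term adds at most $\|\varphi'\|_\infty$, and finer terms contribute nothing at the point. Hence $|a'|\le C_1$. The same holds for $b$, so every realization is an admissible instance.

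Call $w$ *active* if $\chi_w^x=\chi_w^y=1$. The variable $a_{<j}'(x_w)$ is a sum of martingale differences, with second moment at most $J\delta^2\|\varphi'\|_\infty^2=1/8$. Chebyshev's inequality on both axes and (13) give

$$
\Pr(w\text{ is active and is opened by time }T)\ge1/2.\tag{14}
$$

**Step 7: The cost of an unknown sign.** After each deployment, reveal the signs of all cells whose cores contain a probe on their axis. The coefficient of a cell depends only on its own sign and on the coefficients of coarser cells whose cores contain its center. By Step 1, those cores also contain its probe. By induction, the revealed signs determine the coefficients of all revealed cells, and hence all feedback.

Fix $t$. Let $\mathcal G$ be generated by the internal randomness and the signs revealed before time $t$. It determines $\boldsymbol\ell^t$ and the words opened at time $t$. Conditionally on $\mathcal G$, the unrevealed signs remain independent and uniform.

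Order the words by level, breaking ties in a fixed way. Let $w^\star$ be the first active word opened at time $t$, if there is one. For $w$ of level $j$, the event $\{w^\star=w\}$ belongs to the $\sigma$-field $\mathcal G_j$ generated by $\mathcal G$ and the signs at levels $1,\dots,j-1$.

On this event, case (Far) gives $\tilde c\ge\delta h_w/2$ directly. In case (Near), let $\xi$ be the sign of a cell of $w$ whose bump equals $h_w$ at the nominal point. This sign is unrevealed. Expand $\mathbb E[\xi G\mid\mathcal G_j]$ term by term:

- The term containing $\xi$ itself contributes $\delta h_w$.
- The term $z$, the revealed terms and the coarser terms are $\mathcal G_j$-measurable, and contribute zero.
- Every other term has a sign that is conditionally independent of the pair formed by $\xi$ and that term's indicator. It also contributes zero.

Thus $\mathbb E[|G|\mid\mathcal G_j]\ge\delta h_w$. By (12), both cases give $\mathbb E[\tilde c\mid\mathcal G_j]\ge\delta h_w/2$ on $\{w^\star=w\}$.

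The active words opened at time $t$ have total $h_w$ at most $9h_{w^\star}$. Summing over $t$ and using (14), we obtain

$$\mathbb ER_T\ge\frac{\kappa^3\delta}{18}\cdot\frac12\sum_wh_w=\frac{\kappa^3\delta J}{36}\ge c_0\sqrt{\log T}.$$

This expectation includes the random signs, so some fixed realization attains the bound. □
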